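# NECESSARY AND SUFFICIENT PARAMETER CONDITIONS FOR WEAK CONVERGENCE OF PROJECTION METHODS WITH A QUASI-NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration $x_{n+1}=\alpha_nSW_nx_n+(1-\alpha_n)x_n$ in a Hilbert space. Here $S$ is quasi-nonexpansive, $I-S$ is demiclosed at $0$, and $W_n$ is a projection step of size $a_n$ for a monotone Lipschitz variational inequality which has a solution fixed by $S$. Kubota, Takahashi and Takeuchi [Sci. Math. Jpn. 79 (2016), 79–92] proved weak convergence when $a_n$ stays away from $0$ and $\alpha_n$ stays away from $0$ and $1$. We determine exactly which sequences $a_n>0$ and $\alpha_n\in(0,1]$ give weak convergence to a common solution for all such problems, in three cases: the projection step for $\kappa$-inverse strongly monotone mappings with $\sup a_n<2\kappa$, the extragradient step for $k$-Lipschitz mappings with $\sup a_n<1/k$, and all steps satisfying their Condition (E) with $\sup a_n<\infty$. The three criteria are different. In particular, step sizes tending to $0$ are allowed in the first case, but in infinite dimensions they never guarantee convergence in the other two.

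2020 *Mathematics Subject Classification.* 47J25, 47H09, 47J20.

*Key words and phrases.* Variational inequality, extragradient method, quasi-nonexpansive mapping, step size, weak convergence.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C$ is a non-empty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. Weak convergence is written $\rightharpoonup$, and $F(S)$ is the fixed point set of a mapping $S$. We call $S:C\to C$ *admissible* if it has the following two properties:

- $S$ is quasi-nonexpansive: $F(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(S)$;
- $I-S$ is demiclosed at $0$: if $x_n\rightharpoonup p$ and $x_n-Sx_n\to0$, then $p\in F(S)$.

A mapping $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is $\kappa$-inverse strongly monotone, where $\kappa>0$, if this inner product is at least $\kappa\|Ax-Ay\|^2$; it is then $1/\kappa$-Lipschitz. We put
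$$VI(C,A)=\{u\in C:\langle Au,y-u\rangle\ge0,\ \forall y\in C\},\qquad \Omega=F(S)\cap VI(C,A).$$
For $a>0$, the projection step and Korpelevich's extragradient step [10] are
$$V_ax=P_C(x-aAx),\qquad U_ax=P_C(x-aAV_ax).$$
Following Kubota, Takahashi and Takeuchi [11], we say that mappings $W_n:C\to C$ satisfy *Condition (E)* with $\{V_{a_n}\}$ if there are $M_1,M_2>0$ such that, for all $n$, $x\in C$ and $u\in VI(C,A)$,
$$\|W_nx-x\|\le M_1\|x-V_{a_n}x\|,\tag{E1}$$
$$\|x-V_{a_n}x\|^2\le M_2\big(\|x-u\|^2-\|W_nx-u\|^2\big).\tag{E2}$$
When $VI(C,A)\neq\emptyset$, these inequalities imply that $W_n$ is quasi-nonexpansive, which is also required in [11]. Our subject is the iteration
$$x_1\in C,\qquad y_n=V_{a_n}x_n,\qquad z_n=W_nx_n,\qquad x_{n+1}=\alpha_nSz_n+(1-\alpha_n)x_n,\tag{1.1}$$
where always $a_n>0$ and $\alpha_n\in(0,1]$. For nonexpansive $S$, it was studied by Takahashi and Toyoda [15] with $W_n=V_{a_n}$, and by Nadezhkina and Takahashi [13] with $W_n=U_{a_n}$. The main results of [11] extend their theorems as follows.

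**Theorem 1.1** ([11, Theorem 4.1]). *Suppose that $A$ is $\kappa$-inverse strongly monotone, $S$ is admissible, $\Omega\ne\emptyset$ and $W_n=V_{a_n}$. If $0<\inf a_n\le\sup a_n<2\kappa$ and $0<\inf\alpha_n\le\sup\alpha_n<1$, then the sequences in (1.1) have a common weak limit in $\Omega$.*

**Theorem 1.2** ([11, Theorem 4.2]). *Suppose that $A$ is monotone and Lipschitz, $S$ is admissible, $\Omega\ne\emptyset$ and $\{W_n\}$ satisfies Condition (E). If $\inf a_n>0$ and $0<\inf\alpha_n\le\sup\alpha_n<1$, then the sequences in (1.1) have a common weak limit in $\Omega$.*

Remark 1 of [11] points out that the argument breaks down along step sizes tending to $0$. Other extensions of the extragradient method simplify the second projection [5] or weaken monotonicity [12, 16], and their step sizes also stay away from $0$. Diminishing steps are used for problems posed over the fixed point set of a quasi-nonexpansive mapping. See [4] for Euclidean spaces, and [8] for convex minimization in Hilbert spaces, where the general conclusion concerns a subsequence. For a single operator, divergence of a series is enough. The proximal point method converges weakly if $\sum a_n^2=\infty$ [2], and Mann's iteration for a nonexpansive mapping does so if $\sum\alpha_n(1-\alpha_n)=\infty$ [14], provided that a solution exists.

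We replace the three bounds $\inf a_n>0$, $\inf\alpha_n>0$ and $\sup\alpha_n<1$ by conditions which are necessary and sufficient. Put $\hat a_n=\min\{a_n,1\}$ and, for $m\le n$,
$$L(m,n)=\sum_{m\le i<n}\alpha_i\hat a_i,\qquad Q(m,n)=\sum_{m\le i<n}\alpha_i\hat a_i^2 .$$
Define
$$\Lambda=\inf_{\varepsilon>0}\ \sup\{L(m,n):m\le n,\ Q(m,n)\le\varepsilon\}\in[0,\infty].$$
Thus $\Lambda$ measures the total length that a run of very small steps can have. We also use the conditions
$$\sum_n\alpha_n\hat a_n=\infty,\tag{D}$$
$$\liminf_{m\to\infty}\ \inf_{n>m}\Big((1-\alpha_m)+\sum_{m<i<n}\alpha_i+(1-\alpha_n)\Big)>0.\tag{M}$$
For bounded $\{a_n\}$, (D) means $\sum\alpha_na_n=\infty$. Condition (M) holds if $\limsup\alpha_n<1$, and also for the sequence $1,\frac12,1,\frac12,\dots$. We prove that $\{x_n\}$ converges weakly to a point of $\Omega$, for all problems with $S$ admissible and $\Omega\neq\emptyset$, exactly under the following criteria.

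| $W_n$ | $A$ | Standing bound | Criterion |
|---|---|---|---|
| $V_{a_n}$ | $\kappa$-inverse strongly monotone | $\sup a_n<2\kappa$ | (M), (D) |
| $U_{a_n}$ | monotone, $k$-Lipschitz | $\sup a_n<1/k$ | (M), (D), $\Lambda<\infty$ |
| all with Condition (E) | monotone, $k$-Lipschitz | $\sup a_n<\infty$ | (M), (D), $\Lambda=0$ |

In the last row the standing bound is needed only for necessity, so Theorems 1.1 and 1.2 are both contained in our results. In our counterexamples $C=H$, the mappings $A$ and $W_n$ are linear, and $S$ is continuous. The necessity of (M) and of the conditions on $\Lambda$ refers to admissible mappings in infinite-dimensional spaces. We do not claim it for nonexpansive mappings.

The one-step estimates below come from [11, 13, 15]. The idea of comparing an arbitrary iterate with a nearby one at which the dissipation is small goes back to Bruck [3]. The device of prescribing an orbit that drifts along an orthonormal sequence, and then extending the mapping, is in the spirit of Genel and Lindenstrauss [7]; see [1] for a recent example.

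## 2. Preliminaries

For $x,y\in H$ and $\alpha\in[0,1]$,
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{2.1}$$
If $y=P_C(x-\xi)$ and $p\in C$, then $\langle x-y,p-y\rangle\le\langle\xi,p-y\rangle$. Equivalently,
$$\|y-p\|^2\le\|x-p\|^2-\|x-y\|^2+2\langle\xi,p-y\rangle.\tag{2.2}$$
The first lemma is what the proof of [11, Lemma 3.2] gives for arbitrary step sizes.

**Lemma 2.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz. If $x_j\in C$, $a_j>0$, $x_j\rightharpoonup v$ and $\|x_j-V_{a_j}x_j\|/\hat a_j\to0$, then $v\in VI(C,A)$.*

*Proof.* Put $y_j=V_{a_j}x_j$, so that $y_j\rightharpoonup v$. For $\xi\in C$, monotonicity and the projection inequality give
$$\langle A\xi,\xi-y_j\rangle\ge\langle Ay_j,\xi-y_j\rangle\ge-(a_j^{-1}+k)\|x_j-y_j\|\,\|\xi-y_j\|.$$
Hence $\langle A\xi,\xi-v\rangle\ge0$. Replace $\xi$ by $v+t(\xi-v)$, divide by $t$, and let $t\downarrow0$. □

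**Lemma 2.2.** *Let $c_n>0$ and $g_n\ge0$ satisfy $\sum c_n=\infty$ and $\sum c_ng_n<\infty$. Then one can assign to each $m$ an index $m^*\ge m$ so that $g_{m^*}\to0$ and $\sum_{m\le n<m^*}c_n\to0$ as $m\to\infty$.*

*Proof.* Put $t_m=\sum_{n\ge m}c_ng_n$ and $\varepsilon_m=\sqrt{t_m}+1/m$. Since $\liminf g_n=0$, there is a first index $m^*\ge m$ with $g_{m^*}\le\varepsilon_m$. Then $\sum_{m\le n<m^*}c_n\le t_m/\varepsilon_m\le\sqrt{t_m}$. □

**Lemma 2.3.** *The number $\Lambda$ has the following properties.*

1. *If $Q(m_j,n_j)\to0$, then $\limsup L(m_j,n_j)\le\Lambda$.*
2. *If (D) holds and $\Lambda<\infty$, then $\sum\alpha_n\hat a_n^2=\infty$.*
3. *If $0<T<\Lambda$, then for all $\varepsilon>0$ and $N$ there are $n>m>N$ with $L(m,n)>T$ and $Q(m,n)\le\varepsilon$.*

*Proof.* Assertion (1) follows from the definition. If the series in (2) converged, then $\sup_nQ(m,n)\to0$ as $m\to\infty$, whereas $\sup_nL(m,n)=\infty$ for each $m$. This would give $\Lambda=\infty$. For (3), decrease $\varepsilon$ so that $\varepsilon<\alpha_i\hat a_i^2$ for all $i\le N$, and use the definition. □

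## 3. Lemmas

We begin with estimates for a single step.

**Lemma 3.1.** *Let $A$ be $\kappa$-inverse strongly monotone, $0<a\le d<2\kappa$ and $\theta=\sqrt{d/(2\kappa)}$. For $x\in C$, $y=V_ax$ and $w\in VI(C,A)$,*
$$\|y-w\|^2\le\|x-w\|^2-(1-\theta)\big(\|x-y\|^2+2a\kappa\|Ax-Aw\|^2\big)-2a\langle Aw,y-w\rangle.$$
*In particular, $W_n=V_{a_n}$ satisfies Condition (E) if $\sup a_n<2\kappa$.*

*Proof.* Put $\rho=\|x-y\|$ and $\delta=\|Ax-Aw\|$. Then
$$\langle Ax,y-w\rangle\ge\kappa\delta^2-\delta\rho+\langle Aw,y-w\rangle,\qquad 2a\delta\rho\le\theta(\rho^2+2a\kappa\delta^2).$$
Insert these inequalities into (2.2) with $\xi=aAx$ and $p=w$. The last assertion follows since $\langle Aw,y-w\rangle\ge0$. □

The next lemma is the calculation of [11, Lemmas 3.5 and 3.6], carried out for a point $p$ which need not be a solution.

**Lemma 3.2.** *Let $A$ be monotone and $k$-Lipschitz. For $x,p\in C$, $y=V_ax$ and $z=U_ax$,*
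$$\|z-p\|^2\le\|x-p\|^2-(1-a^2k^2)\|x-y\|^2+2a\langle Ap,p-y\rangle.$$
*In particular, $W_n=U_{a_n}$ satisfies Condition (E) if $\sup a_n<1/k$.*

*Proof.* By (2.2),
$$\|z-p\|^2\le\|x-p\|^2+2a\langle Ay,p-y\rangle-\big(\|x-z\|^2+2a\langle Ay,z-y\rangle\big).$$
Since $\langle x-y,z-y\rangle\le a\langle Ax,z-y\rangle$, the expression in parentheses is at least
$$\|x-y\|^2+\|y-z\|^2-2ak\|x-y\|\|y-z\|\ge(1-a^2k^2)\|x-y\|^2.$$
Together with $\langle Ay,p-y\rangle\le\langle Ap,p-y\rangle$, this proves the inequality. Taking $p\in VI(C,A)$ gives (E2), and $\|z-y\|\le ak\|x-y\|$ gives (E1). □

In Lemmas 3.3–3.5, $A$ is monotone and Lipschitz, $S$ is admissible, $\Omega\neq\emptyset$, $\{W_n\}$ satisfies Condition (E), and the sequences are given by (1.1). We write $\omega$ for the set of weak cluster points of $\{x_n\}$, and
$$\rho_n=\|x_n-y_n\|,\qquad r_n=\rho_n/\hat a_n,\qquad\sigma_n=\|Sz_n-x_n\|.$$
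Note that $\|x_{n+1}-x_n\|=\alpha_n\sigma_n$ and $\|z_n-x_n\|\le M_1\rho_n$.

**Lemma 3.3.** *For each $u\in\Omega$, the sequence $\{\|x_n-u\|\}$ is non-increasing. The sequences $\{r_n\}$ and $\{\sigma_n\}$ are bounded, and*
$$\sum\alpha_n\rho_n^2<\infty,\qquad\sum\alpha_n(1-\alpha_n)\sigma_n^2<\infty.\tag{3.1}$$
*If $u\in\Omega$, $m_j,i_j\to\infty$, $x_{m_j}\rightharpoonup p$ and $x_{i_j}\rightharpoonup v$, then*
$$\|x_{i_j}-p\|^2-\|x_{m_j}-p\|^2\to\|p-v\|^2+\|p-u\|^2-\|v-u\|^2.\tag{3.2}$$
*The set $\omega\cap\Omega$ has at most one element.*

*Proof.* From (2.1) and $\|Sz_n-u\|\le\|z_n-u\|$ we get
$$\|x_{n+1}-u\|^2\le\alpha_n\|z_n-u\|^2+(1-\alpha_n)\|x_n-u\|^2-\alpha_n(1-\alpha_n)\sigma_n^2.\tag{3.3}$$
By (E2), $\|z_n-u\|^2\le\|x_n-u\|^2-\rho_n^2/M_2$. This gives the monotonicity, (3.1), and the boundedness of $\{\sigma_n\}$ and $\{\rho_n\}$. As also $\rho_n\le a_n\|Ax_n\|$, the sequence $\{r_n\}$ is bounded.

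Next,
$$\|x_n-p\|^2=\|x_n-u\|^2-2\langle x_n-u,p-u\rangle+\|p-u\|^2 .$$
So the left side of (3.2) tends to $2\langle p-v,p-u\rangle$, which equals the right side. If $p,u\in\omega\cap\Omega$, then (3.2) with $v=u$ gives $0=2\|p-u\|^2$. □

**Lemma 3.4.** *If (M) holds and $\sum\alpha_n=\infty$, then $\omega\subset F(S)$.*

*Proof.* Suppose that $l_j\to\infty$ and $x_{l_j}\rightharpoonup p\notin F(S)$. There is $\delta>0$ such that, for all large $j$ and all $n$,
$$\|x_n-x_{l_j}\|\le\delta\quad\Longrightarrow\quad\rho_n^2+\sigma_n^2\ge\delta.\tag{3.4}$$
Indeed, otherwise there is a sequence of indices along which $x_n\rightharpoonup p$ and $\rho_n,\sigma_n\to0$. Along it, $z_n\rightharpoonup p$ and $Sz_n-z_n\to0$, so that $p\in F(S)$.

Fix $\eta\in(0,\frac12]$ with $\eta\sup\sigma_n\le\delta$. Since $\sum\alpha_n=\infty$, for large $j$ there are $m_j<l_j\le n_j$ such that
$$\sum_{m_j<i<l_j}\alpha_i\le\eta<\sum_{m_j\le i<l_j}\alpha_i,\qquad\sum_{l_j\le i<n_j}\alpha_i\le\eta<\sum_{l_j\le i\le n_j}\alpha_i,$$
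and $m_j\to\infty$. We have $\|x_n-x_{l_j}\|\le\delta$ for $m_j<n\le n_j$. Hence (3.1) and (3.4) give
$$\sum_{m_j<n\le n_j}\alpha_n(1-\alpha_n)\to0.$$
As $\alpha_n\le\frac12$ for $m_j<n<n_j$, it follows that $\sum_{m_j<n<n_j}\alpha_n\to0$. Therefore $\liminf\alpha_{m_j}\ge\eta$ and $\liminf\alpha_{n_j}\ge\eta$, and the latter forces $\alpha_{n_j}\to1$.

Now (M) yields $\limsup\alpha_{m_j}<1$. By (3.1), $\rho_{m_j}\to0$ and $\sigma_{m_j}\to0$. Moreover,
$$\|x_{m_j}-x_{l_j}\|\le\sigma_{m_j}+\sum_{m_j<n<l_j}\alpha_n\sigma_n\to0.$$
This contradicts (3.4). □

The following lemma is the main step in the convergence proofs.

**Lemma 3.5.** *Suppose that $\omega\subset F(S)$ and $u\in\omega\cap\Omega$. For $t\in[0,\infty)$, let $E_t$ be the set of points $p$ for which there are indices $m_j\le n_j$ with $m_j\to\infty$ and*
$$x_{m_j}\rightharpoonup p,\qquad x_{n_j}\rightharpoonup u,\qquad Q(m_j,n_j)\to0,\qquad\limsup_jL(m_j,n_j)\le t.\tag{3.5}$$
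*Then the following hold.*

1. *$E_0=\{u\}$.*
2. *If $A$ is $k$-Lipschitz, $\sup a_n<1/k$ and $W_n=U_{a_n}$, then $E_t=\{u\}$ for every $t\in[0,\infty)$.*

*Proof.* Clearly $u\in E_t\subset\omega\subset F(S)$.

(1) Let $p\in E_0$. Since $p\in F(S)$,
$$\|x_{n+1}-p\|\le\alpha_n\|z_n-p\|+(1-\alpha_n)\|x_n-p\|\le\|x_n-p\|+M_1r_n\alpha_n\hat a_n.$$
Summation gives $\limsup_j(\|x_{n_j}-p\|-\|x_{m_j}-p\|)\le0$. By (3.2) with $v=u$, we get $p=u$.

(2) Put $\varphi(t)=\sup\{\|p-u\|^2:p\in E_t\}$. Choose $G>0$ such that $a_n\|Ap\|\le G\hat a_n$ for all $n$ and all $p\in\omega$. We shall prove that
$$\varphi(t)\le\varphi(t-h)+9G^2h^2\qquad(0<h\le t).\tag{3.6}$$
Applying this $N$ times with $h=t/N$ and using (1), we obtain $\varphi(t)\le9G^2t^2/N$ for every $N$. So (3.6) implies (2).

Take $p\in E_t$ with $\|p-u\|^2\ge\varphi(t)-3G^2h^2$, and take $m_j,n_j$ as in (3.5). Let $l_j$ be the first index in $[m_j,n_j]$ with $L(l_j,n_j)\le t-h$. Each term of $L(m_j,n_j)$ is at most $Q(m_j,n_j)^{1/2}$, which tends to $0$. Hence
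$$\limsup_jL(m_j,l_j)\le h.\tag{3.7}$$
Let $Z$ be the set of all weak cluster points of all sequences $\{x_{i_j}\}_j$ with $m_j\le i_j\le l_j$. Using the pairs $(i_j,n_j)$ in (3.5), we see that $Z\subset E_t$. The choice $i_j=l_j$ shows that $Z\cap E_{t-h}\ne\emptyset$. Put $\Delta=\sup_{v\in Z}\|p-v\|$. Choosing maximizing indices and passing to a weakly convergent subsequence, we find
$$\limsup_j\ \max_{m_j\le n\le l_j}\langle Ap,p-x_n\rangle\le\|Ap\|\Delta.\tag{3.8}$$

Since $p\in F(S)$, Lemma 3.2 and (2.1) give
$$
\begin{aligned}
\|x_{n+1}-p\|^2-\|x_n-p\|^2&\le2\alpha_na_n\langle Ap,p-y_n\rangle\\
&\le2\alpha_na_n\langle Ap,p-x_n\rangle+2Gr_n\alpha_n\hat a_n^2.
\end{aligned}
$$
Let $v\in Z$, say $x_{i_j}\rightharpoonup v$ along a subsequence, and sum over $m_j\le n<i_j$. The sum of the last terms tends to $0$, because $Q(m_j,n_j)\to0$. By (3.2), (3.7) and (3.8),
$$\|p-v\|^2+\|p-u\|^2-\|v-u\|^2\le2Gh\Delta\qquad(v\in Z).\tag{3.9}$$
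As $\|v-u\|^2\le\varphi(t)$, the choice of $p$ gives $\Delta^2\le2Gh\Delta+3G^2h^2$. Thus $\Delta\le3Gh$. Finally, (3.9) with $v\in Z\cap E_{t-h}$ gives $\|p-u\|^2\le\varphi(t-h)+6G^2h^2$. This proves (3.6). □

The remaining lemmas provide the counterexamples.

**Lemma 3.6.** *Let $F\subset H$ be non-empty, compact and convex. Let $\{z_n\}$ be a bounded sequence of distinct points with no norm convergent subsequence, and let $\{b_n\}\subset H$. Assume that*

(a) *$\|b_n-v\|<\|z_n-v\|$ for all $n$ and all $v\in F$;*

(b) *if $n_i\to\infty$, $z_{n_i}\rightharpoonup\xi$ and $z_{n_i}-b_{n_i}\to0$, then $\xi\in F$.*

*Then there is a continuous admissible mapping $S:H\to H$ with $F(S)=F$ and $Sz_n=b_n$ for all $n$.*

*Proof.* Choose pairwise disjoint closed balls $D_n$, with centers $z_n$ and positive radii $\delta_n\to0$, such that $\|b_n-v\|<\|z-v\|$ for $z\in D_n$ and $v\in F$. This is possible because each $z_n$ is isolated and $F$ is compact. The family $\{D_n\}$ is locally finite, $D_n\cap F=\emptyset$, and $b_n\notin D_n$. For $z\in D_n$ put
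$$\theta(z)=1-\|z-z_n\|/\delta_n,\qquad Sz=\theta(z)b_n+(1-\theta(z))P_Fz.$$
Outside the balls put $\theta(z)=0$ and $Sz=P_Fz$. Then $S$ is continuous, fixes every point of $F$, and satisfies $\|Sz-v\|\le\|z-v\|$ for $v\in F$. Also $\|Sz-P_Fz\|\le\theta(z)\operatorname{dist}(z,F)$, so
$$\|z-Sz\|\ge(1-\theta(z))\operatorname{dist}(z,F).$$

Suppose that $\xi_i\rightharpoonup\xi\notin F$ and $\xi_i-S\xi_i\to0$. Then $\liminf\operatorname{dist}(\xi_i,F)>0$, and so $\theta(\xi_i)\to1$. Hence, for large $i$, $\xi_i$ lies in some $D_{n_i}$, and $\xi_i-b_{n_i}\to0$. Since $b_n\notin D_n$, we have $n_i\to\infty$. Thus $\xi_i-z_{n_i}\to0$, and (b) gives $\xi\in F$, a contradiction. Applied to constant sequences, this argument shows $F(S)=F$. It therefore also shows that $I-S$ is demiclosed at $0$. □

Let $H_*$ be a Hilbert space with orthonormal basis $e_0,e_1,e_2,\dots,f_1,f_2,\dots$, and let $P$ be the orthogonal projection onto the closed span of $e_0,f_1,f_2,\dots$.

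**Lemma 3.7.**

1. *Let $\{a_n\}$ be bounded and let (D) fail. Take $C=H=\mathbb R$, $S=I$, $x_1=1$ and $Ax=\eta x$, where $0<\eta\sup a_n\le\frac12$. Then, for $W_n=V_{a_n}$ and for $W_n=U_{a_n}$, the sequence $\{x_n\}$ does not converge to a point of $\Omega=\{0\}$.*
2. *Let (M) fail. Take $C=H=H_*$ and $A=0$, so that $W_n=V_{a_n}=U_{a_n}=I$. Then there are a continuous admissible $S$ and a point $x_1$ such that $\{x_n\}$ is not weakly convergent.*

*Proof.* (1) In both cases $x_{n+1}\ge(1-\eta\alpha_na_n)x_n>0$, and $\prod(1-\eta\alpha_na_n)>0$.

(2) Choose $0=n_0<m_1<n_1<m_2<\cdots$ with
$$(1-\alpha_{m_j})+\sum_{m_j<i<n_j}\alpha_i+(1-\alpha_{n_j})\le4^{-j}.$$
Put $w_n=e_j$ for $n_{j-1}<n\le m_j$, and $w_n=(e_0+f_j)/\sqrt2$ for $m_j<n\le n_j$. Let $R_1=1$ and
$$\frac{R_{n+1}}{R_n}=\begin{cases}1-2^{-n}\alpha_n,&n_{j-1}<n<m_j,\\ 1-\alpha_n/2,&m_j<n<n_j,\\ (2\alpha_n-1)(1-2^{-n}),&n\in\{m_j,n_j\}.\end{cases}$$
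Then $R_n$ decreases strictly to some $R>0$. Put $x_n=R_nw_n$ and $b_n=x_n+(x_{n+1}-x_n)/\alpha_n$. The points $x_n$ are distinct and have no norm convergent subsequence.

In the first case $b_n=(1-2^{-n})x_n$, and in the second $b_n=x_n/2$. In the third case
$$\|b_n\|\le\frac{R_{n+1}+(1-\alpha_n)R_n}{\alpha_n}<R_n,$$
and $\|b_n-x_n\|\ge R_n$ because $x_{n+1}\perp x_n$. Hence a subsequence along which $x_n-b_n\to0$ eventually belongs to the first case, and so tends weakly to $0$. Lemma 3.6, with $F=\{0\}$ and $z_n=x_n$, gives a mapping $S$ for which $\{x_n\}$ satisfies (1.1). The numbers $\langle x_n,e_0\rangle$ have the two cluster points $0$ and $R/\sqrt2$. □

**Lemma 3.8.** *Let $\lambda_n\in(0,\frac12]$ and $m_1<n_1<m_2<n_2<\cdots$. Put $J_j=\{n:m_j\le n<n_j\}$, and assume that*
$$T_j:=\sum_{n\in J_j}\alpha_n\lambda_n\ge32,\qquad\sum_j\sum_{n\in J_j}\alpha_n\lambda_n^2<\infty.$$
*Suppose either that $q_j=f_j$ for all $j$, or that $q_j=f_1$ for all $j$ and $T_j\to\infty$. Put $B_jx=\langle x,e_0\rangle q_j-\langle x,q_j\rangle e_0$. Then there are a continuous admissible $S:H_*\to H_*$ with $S0=0$ and sequences $\{x_n\}$, $\{z_n\}$ with the following properties.*

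1. *$x_{n+1}=\alpha_nSz_n+(1-\alpha_n)x_n$ for all $n$, and $\{x_n\}$ is not weakly convergent.*
2. *If $n\in J_j$, then $Px_n\in\operatorname{span}\{e_0,q_j\}$ and $z_n=x_n-\lambda_nB_jx_n-\lambda_n^2Px_n$.*
3. *If $n\notin\bigcup_jJ_j$, then $Px_n=0$ and $z_n=x_n$.*

*Proof.* Put $\varepsilon_j=4/T_j\le\frac18$. In both cases $\varepsilon_jq_j\rightharpoonup0$. For $\tau\in[0,4]$ let
$$s(\tau)=\tfrac12\max\{0,1-|\tau-2|\},\qquad t(\tau)=\min\{\tau,1,4-\tau\},$$
$$\gamma_j(\tau)=s(\tau)e_0-\varepsilon_jt(\tau)q_j+\sqrt{1-s(\tau)^2-\varepsilon_j^2t(\tau)^2}\,\Big(\cos\frac{\pi\tau}8\,e_j+\sin\frac{\pi\tau}8\,e_{j+1}\Big).$$
The square root is at least $\frac12$, and $\gamma_j$ is a $2$-Lipschitz curve of unit vectors from $e_j$ to $e_{j+1}$. Note that $t(\tau)=1$ whenever $s(\tau)>0$.

Set $\tau_{m_j}=0$ and $\tau_{n+1}=\tau_n+\varepsilon_j\alpha_n\lambda_n$ for $n\in J_j$, so that $\tau_{n_j}=4$. With $n_0=1$, define
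$$w_n=e_j\quad(n_{j-1}\le n\le m_j),\qquad w_n=\gamma_j(\tau_n)\quad(m_j\le n\le n_j).$$
Let $\mu_n=\lambda_n^2$ on $\bigcup_jJ_j$ and $\mu_n=2^{-n}$ elsewhere. Put $R_1=1$ and $R_{n+1}=(1-\alpha_n\mu_n)R_n$. Then $R_n$ decreases strictly to some $R>0$. Define
$$x_n=R_nw_n,\qquad b_n=x_n+(x_{n+1}-x_n)/\alpha_n,$$
and define $z_n$ by (2) and (3).

We have $\langle x_{m_j},e_0\rangle=0$. Each $J_j$ also contains an index $n$ with $|\tau_n-2|\le\frac12$, and there $\langle x_n,e_0\rangle\ge R/4$. So $\{x_n\}$ is not weakly convergent. All its weak cluster points lie in the segment $F=\{\beta e_0:0\le\beta\le1\}$. It remains to check the hypotheses of Lemma 3.6 for this $F$.

The vectors $(I-P)z_n=(I-P)x_n$ tend weakly to $0$ and have norm at least $R/2$. Hence $\{z_n\}$ has no norm convergent subsequence. Two of these vectors have the same direction only if both indices lie in one interval $[n_{j-1},m_j]$, where $z_n=R_ne_j$. So the points $z_n$ are distinct.

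If $n\notin\bigcup_jJ_j$, then $b_n=(1-2^{-n})z_n$ and $z_n\perp e_0$, so (a) holds. Let $n\in J_j$. Then
$$b_n/R_n=(1-\lambda_n^2)w_n+d_n,\qquad d_n=(1-\alpha_n\lambda_n^2)\frac{w_{n+1}-w_n}{\alpha_n}.$$
Here $\|d_n\|\le2\varepsilon_j\lambda_n\le\lambda_n/4$. Also $\langle d_n,w_n\rangle\le0$, since $w_n$ and $w_{n+1}$ are unit vectors. Therefore
$$\|b_n\|^2/R_n^2\le(1-\lambda_n^2)^2+\lambda_n^2/16,$$
whereas
$$\|z_n\|^2/R_n^2=1-\lambda_n^2(1-\lambda_n^2)\|Pw_n\|^2\ge(1-\lambda_n^2)^2+\lambda_n^2.$$
Thus
$$\|z_n\|^2-\|b_n\|^2\ge\tfrac{15}{16}R_n^2\lambda_n^2>0.\tag{3.10}$$
Furthermore,
$$\langle b_n-z_n,e_0\rangle/R_n=\langle d_n,e_0\rangle+\varepsilon_j\lambda_nt(\tau_n)\ge0.\tag{3.11}$$
Indeed, if $s(\tau_n)=0$, both terms are non-negative. Otherwise $t(\tau_n)=1$ and $\langle d_n,e_0\rangle\ge-\varepsilon_j\lambda_n/2$. Now (3.10) and (3.11) give (a).

Finally, $\|z_n-x_n\|\le2R_n\lambda_n$ for $n\in J_j$. By (3.10) and (3),
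$$\|z_n-x_n\|^2\le5\big(\|z_n\|^2-\|b_n\|^2\big)\quad\text{for all }n.$$
So $z_n-x_n\to0$ along any subsequence on which $z_n-b_n\to0$. A weak limit of $z_n$ along such a subsequence is then a weak cluster point of $\{x_n\}$, and lies in $F$. This is (b). □

## 4. Main Results

In each theorem the sequences $\{a_n\}\subset(0,\infty)$ and $\{\alpha_n\}\subset(0,1]$ are fixed. Statement (i) is understood for every Hilbert space $H$, every non-empty closed convex $C\subset H$, and every $x_1\in C$.

**Theorem 4.1.** *Let $\kappa>0$ and $\sup a_n<2\kappa$. The following are equivalent.*

(i) *Whenever $A$ is $\kappa$-inverse strongly monotone, $S$ is admissible and $\Omega\ne\emptyset$, the sequence $x_{n+1}=\alpha_nSV_{a_n}x_n+(1-\alpha_n)x_n$ converges weakly to a point of $\Omega$.*

(ii) *Conditions (M) and (D) hold.*

*Proof.* Lemma 3.7, with $\eta=1/(4\kappa)$ in part (1), shows that (i) implies (ii).

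Assume (ii). By Lemma 3.1, we may use Lemmas 3.3–3.5 with $W_n=V_{a_n}$. Since (D) implies $\sum\alpha_n=\infty$, we have $\omega\subset F(S)$. Fix $w\in\Omega$ and put
$$g_n=\rho_n^2+\|Ax_n-Aw\|^2+\langle Aw,y_n-w\rangle.$$
All three terms are non-negative. Lemma 3.1, (3.3) and the boundedness of $\{a_n\}$ give $\sum\alpha_na_ng_n<\infty$. By Lemma 2.2 there are indices $m^*\ge m$ with
$$g_{m^*}\to0,\qquad Q(m,m^*)\le L(m,m^*)\to0.$$

Let $v$ be the weak limit of a subsequence of $\{x_{m^*}\}_m$. Along this subsequence, $Ax_{m^*}\to Aw$ and $y_{m^*}\rightharpoonup v$. Hence $\langle Aw,v-w\rangle=0$ and
$$\kappa\|Ax_{m^*}-Av\|^2\le\langle Ax_{m^*}-Av,x_{m^*}-v\rangle\to0.$$
So $Av=Aw$, and $\langle Av,\xi-v\rangle=\langle Aw,\xi-w\rangle\ge0$ for all $\xi\in C$. Thus $v\in\omega\cap\Omega$.

By Lemma 3.3, $\omega\cap\Omega$ consists of one point $u$, and so $x_{m^*}\rightharpoonup u$. The pairs $(m,m^*)$ now show that $\omega\subset E_0$. Lemma 3.5 (1) gives $\omega=\{u\}$, that is, $x_n\rightharpoonup u$. □

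**Theorem 4.2.** *Let $k>0$. Consider the following statements.*

(i) *Whenever $A$ is monotone and $k$-Lipschitz, $S$ is admissible, $\Omega\ne\emptyset$ and $\{W_n\}$ satisfies Condition (E) with $\{V_{a_n}\}$, the sequence $\{x_n\}$ in (1.1) converges weakly to a point of $\Omega$.*

(ii) *Conditions (M) and (D) hold, and $\Lambda=0$.*

*Then (ii) implies (i). If $\{a_n\}$ is bounded, the two statements are equivalent.*

*Proof.* Suppose first only that (M) and (D) hold and that $\Lambda<\infty$. By Lemma 3.4, $\omega\subset F(S)$. By Lemma 2.3 (2) and (3.1),
$$\sum\alpha_n\hat a_n^2=\infty,\qquad\sum\alpha_n\hat a_n^2r_n^2<\infty.$$
Lemma 2.2 gives indices $m^*\ge m$ with $r_{m^*}\to0$ and $Q(m,m^*)\to0$. By Lemma 2.1, every weak cluster point of $\{x_{m^*}\}_m$ lies in $\omega\cap\Omega$. By Lemma 3.3, this set consists of one point $u$, and $x_{m^*}\rightharpoonup u$. Lemma 2.3 (1) now yields
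$$\omega\subset E_\Lambda.\tag{4.1}$$
If $\Lambda=0$, then $x_n\rightharpoonup u$ by Lemma 3.5 (1). So (ii) implies (i).

Conversely, let $\{a_n\}$ be bounded and assume (i). Conditions (M) and (D) follow from Lemma 3.7. In part (1) of that lemma we take $\eta\le k$ and $W_n=V_{a_n}$, which satisfies Condition (E) by Lemma 3.1.

Suppose that $\Lambda>\delta>0$. Put $K=33/\delta$ and $\lambda_n=\min\{K\hat a_n,\frac12\}$. By Lemma 2.3 (3), there are $m_1<n_1<m_2<\cdots$ with $L(m_j,n_j)>\delta$ and $K^2Q(m_j,n_j)\le2^{-j}$. Since $\min\{x,\frac12\}\ge x-2x^2$ for $x\ge0$,
$$\sum_{n\in J_j}\alpha_n\lambda_n\ge KL(m_j,n_j)-2K^2Q(m_j,n_j)\ge32,\qquad\sum_{n\in J_j}\alpha_n\lambda_n^2\le2^{-j}.$$
Apply Lemma 3.8 with $q_j=f_j$. Take $C=H=H_*$, $A=kP$ and
$$W_n=\begin{cases}I-\lambda_nB_j-\lambda_n^2P,&n\in J_j,\\ I-\lambda_n^2P,&n\notin\bigcup_jJ_j.\end{cases}$$
Then $VI(C,A)=\ker P$, $0\in\Omega$ and $\|x-V_{a_n}x\|=ka_n\|Px\|$. The vector $B_jx$ lies in the range of $P$, is orthogonal to $Px$, and has norm at most $\|Px\|$. Hence, for $x\in H_*$ and $u\in\ker P$,
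$$\|W_nx-x\|\le2\lambda_n\|Px\|,\qquad\|x-u\|^2-\|W_nx-u\|^2\ge\lambda_n^2(1-\lambda_n^2)\|Px\|^2.$$
As $\{a_n\}$ is bounded, $\lambda_n/a_n$ lies between two positive constants. So $\{W_n\}$ satisfies Condition (E). The sequences of Lemma 3.8 satisfy $z_n=W_nx_n$, which contradicts (i). □

**Theorem 4.3.** *Let $k>0$ and $\sup a_n<1/k$. The following are equivalent.*

(i) *Whenever $A$ is monotone and $k$-Lipschitz, $S$ is admissible and $\Omega\ne\emptyset$, the sequence $x_{n+1}=\alpha_nSU_{a_n}x_n+(1-\alpha_n)x_n$ converges weakly to a point of $\Omega$.*

(ii) *Conditions (M) and (D) hold, and $\Lambda<\infty$.*

*Proof.* Assume (ii). By Lemma 3.2, $\{U_{a_n}\}$ satisfies Condition (E), so (4.1) holds. Lemma 3.5 (2) gives $\omega=\{u\}$, which proves (i).

Assume (i). Lemma 3.7, with $\eta=k/2$, gives (M) and (D). Suppose that $\Lambda=\infty$, and put $\lambda_n=ka_n/2\le\frac12$. The ratio $\lambda_n/\hat a_n$ lies between two positive constants. So Lemma 2.3 (3) provides $m_1<n_1<m_2<\cdots$ with
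$$\sum_{n\in J_j}\alpha_n\lambda_n\ge32j,\qquad\sum_{n\in J_j}\alpha_n\lambda_n^2\le2^{-j}.$$
Apply Lemma 3.8 with $q_j=f_1$, and take $C=H=H_*$ and $A=\frac k2B_1$. This operator is skew-symmetric, hence monotone. It is $k$-Lipschitz, and $0\in\Omega$. Since $B_1^2x_n=-Px_n$, we have
$$U_{a_n}x_n=x_n-\lambda_nB_1x_n+\lambda_n^2B_1^2x_n=z_n$$
for every $n$. This contradicts (i). □

**Remark 1.** If $\inf a_n>0$, then $L(m,n)\le Q(m,n)/\inf_i\hat a_i$, and so $\Lambda=0$. If $\inf\alpha_n>0$, then (3.1) gives $\rho_n\to0$, so $\{y_n\}$ and $\{z_n\}$ have the same weak limit as $\{x_n\}$. Hence Theorems 4.1 and 4.2 contain Theorems 1.1 and 1.2.

**Remark 2.** The three criteria are different. Let $\alpha_n=\frac12$ and $0<c<\min\{1,2\kappa,1/k\}$.

- If $a_n=c/n$, then (M) and (D) hold and $\Lambda=\infty$.
- Suppose that, for $j=1,2,\dots$ in turn, one step of size $c$ is followed by $j$ steps of size $c/j$. Then (M) and (D) hold and $\Lambda=c/2$.
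- If $c/j$ is replaced by $c/j^2$ in the preceding example, then (M) and (D) hold and $\Lambda=0$, although the steps of size $c$ have density zero.

For the second sequence the extragradient method always converges, but another method satisfying Condition (E) does not. So Theorem 4.3 cannot be deduced from Condition (E) alone.

## 5. Applications

A mapping $S:C\to C$ is generalized hybrid [9] if, for some real $\beta,\gamma$ and all $x,y\in C$,
$$\beta\|Sx-Sy\|^2+(1-\beta)\|x-Sy\|^2\le\gamma\|Sx-y\|^2+(1-\gamma)\|x-y\|^2.$$
García-Falset, Llorens-Fuster and Suzuki [6] studied mappings for which there is $s\ge0$ with
$$\|x-Sy\|\le s\|x-Sx\|+\|x-y\|\qquad(x,y\in C).\tag{5.1}$$
Both classes contain the nonexpansive mappings. A member of either class which has a fixed point is admissible; see [11, Section 2]. We therefore obtain the following extension of the theorems in [13], [15] and [11, Section 5].

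**Theorem 5.1.** *Let $S:C\to C$ be generalized hybrid or satisfy (5.1). Assume that $\Omega\ne\emptyset$, that (M) holds, and that $\sum\alpha_na_n=\infty$. Then $\{x_n\}$ in (1.1) converges weakly to a point of $\Omega$ in each of the following cases.*

1. *$A$ is $\kappa$-inverse strongly monotone, $\sup a_n<2\kappa$ and $W_n=V_{a_n}$.*
2. *$A$ is monotone and $k$-Lipschitz, $\sup a_n<1/k$, $\Lambda<\infty$ and $W_n=U_{a_n}$.*

*In both cases the condition $\sum\alpha_na_n=\infty$ cannot be weakened, even for $S=I$ and $H=\mathbb R$.*

*Proof.* Apply Theorems 4.1 and 4.3, and Lemma 3.7 (1). □

For the weights $\alpha_n$ used in [11], the extragradient criterion has a simpler form.

**Theorem 5.2.** *Let $\sup a_n<1/k$.*

1. *Suppose that $0<\inf\alpha_n\le\sup\alpha_n<1$. Then statement (i) of Theorem 4.3 holds if and only if $\sum a_n=\infty$ and there are $c,T>0$ such that every finite set $J$ of consecutive indices with $\sum_{n\in J}a_n>T$ contains an index $n$ with $a_n\ge c$.*
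2. *If $a_n\to0$, then statement (i) of Theorem 4.3 fails for every choice of $\{\alpha_n\}\subset(0,1]$.*

*Proof.* (1) Here (M) holds, and (D) means $\sum a_n=\infty$. Suppose that $c$ and $T$ exist. If $Q(m,n)$ is small enough, then $a_i<c$ for $m\le i<n$, and so $L(m,n)\le T$. Thus $\Lambda\le T$.

Suppose that they do not exist. For every $c\in(0,1)$ and $T>0$ there are then $m<n$ such that $a_i<c$ for $m\le i<n$ and $T<\sum_{m\le i<n}a_i\le T+1$. Hence
$$L(m,n)\ge T\inf_i\alpha_i,\qquad Q(m,n)\le c(T+1).$$
Letting $c\to0$ and then $T\to\infty$, we get $\Lambda=\infty$. Now apply Theorem 4.3.

(2) By Theorem 4.3 we may assume (D). Fix $T>0$. For each $m$ there is $n$ with $T\le L(m,n)\le T+1$, and then $Q(m,n)\le(T+1)\sup_{i\ge m}a_i$, which tends to $0$. Thus $\Lambda\ge T$ for every $T$, and Theorem 4.3 applies. □

Our last result shows that the condition on $\Lambda$ is an infinite-dimensional phenomenon. In finite dimensions a series condition of the type in [2] suffices.

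**Theorem 5.3.** *Let $\sup a_n<1/k$ and assume (M). Then statement (i) of Theorem 4.3 holds for all finite-dimensional $H$ if and only if $\sum\alpha_na_n^2=\infty$.*

*Proof.* If the series diverges, then $\sum\alpha_n=\infty$, and (3.1) gives $\liminf r_n=0$. By Lemmas 2.1 and 3.4, a subsequence of $\{x_n\}$ converges to some $u\in\Omega$. Since $\|x_n-u\|$ is non-increasing, $x_n\to u$.

If the series converges, take $C=H=\mathbb R^2$, $S=I$ and $A(\xi_1,\xi_2)=\frac k2(-\xi_2,\xi_1)$. Then $\Omega=\{0\}$ and
$$\|x_{n+1}\|\ge(1-\alpha_nk^2a_n^2/4)\|x_n\|.$$
Hence $x_n\not\to0$ when $x_1\ne0$. □
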